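# A Penalty Method for Non-Stationary Generalized Variational Inequalities without Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a finite-dimensional variational inequality whose cost mapping is upper semicontinuous with convex compact values, and whose data are given by approximations of unknown accuracy. Konnov proved, under two coercivity conditions, that an inexact penalty method has limit points and that they are solutions. We keep his approximation assumptions and remove both coercivity conditions by making the tolerances adaptive. For a single-valued or pseudomonotone mapping, the limit points of the new method form exactly the solution set. In general, they form the solution set of the least mapping of the above class that is compatible with the data. No deterministic method whose limit points are always solutions can recover more. The iterates may be unbounded; we show that this cannot be avoided in general and that the method must have memory.

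**Keywords** Variational inequality · Non-stationarity · Set-valued mappings · Penalty method · Adaptive tolerances · Non-coercive problems

**Mathematics Subject Classifications (2010)** 90C33 · 47J20 · 65K15 · 65J20

## 1 Introduction

Let $V$ and $W$ be closed convex sets in $\mathbb R^n$ with $D=V\cap W\ne\varnothing$, and let $G$ assign a nonempty set $G(x)\subset\mathbb R^n$ to each $x\in V$. The *generalized variational inequality* GVI$(G,D)$ asks for a point $x^*\in D$ such that

$$\exists g^*\in G(x^*),\quad \langle g^*,y-x^*\rangle\ge0\quad\forall y\in D.\tag{1}$$

We denote its solution set by $S(G,D)$. The problem is *non-stationary* if we only receive approximations $G_k$, $V_k$ and approximate penalty functions $P_k$ for $W$, with no bound on their errors.

Classical methods for perturbed problems rely on monotonicity and on rules tying the parameters to the errors; see, e.g., [5, 6]. Konnov [1, 2] dispensed with both. In [1], the $k$-th iterate is any $x\in V_k$ such that

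$$\begin{gathered}\exists g\in G_k(x),\ \exists d,\ \|d\|\le\delta_k,\\ \langle g+d,v-x\rangle+\tau_k[P_k(v)-P_k(x)]+\varepsilon_k\ge0\quad\forall v\in V_k,\end{gathered}\tag{2}$$

where the parameters $\tau_k>0$, $\delta_k\ge0$, $\varepsilon_k\ge0$ are chosen independently, with

$$\tau_k\to+\infty,\qquad\delta_k\to0,\qquad\varepsilon_k\to0.\tag{3}$$

Theorem 2 of [1] states that the iterates exist, that they have limit points, and that all these solve (1). Besides the approximation assumptions recalled in Section 4, it requires one coercivity condition for each auxiliary problem and another for the whole sequence. The extensions to mixed and vector problems [3, 4] also require coercivity. Under graphical convergence, every solution is a limit of approximate solutions [7, Theorem 5.37] (see also [8]), but the tolerances needed for this depend on the unknown errors.

In this paper we remove coercivity altogether. We assume that $G$ is upper semicontinuous with convex compact values. Each ball of a countable family receives its own tolerance, which is halved whenever an approximate solution is found in that ball. The resulting method needs only (3) and the approximation assumptions of [1]. Its limit points are exactly the solutions of GVI$(\hat G,D)$, where $\hat G\subset G$ is the least mapping of the same class compatible with the data (Theorem 1). For single-valued or pseudomonotone $G$, these are all the solutions of (1), so solvability alone ensures that limit points exist. We do not claim a convergence rate, and some iterations may return no point.

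Theorem 2 compares the method with arbitrary deterministic methods whose limit points are always solutions. None has more limit points. None that handles coercive problems guarantees boundedness for more problems. Methods without memory, such as (2), fail on some solvable problems. Section 6 gives two implementations.

Several ideas are borrowed. Representing a closed set, known only in the limit, by the cluster points of a sequence comes from computable analysis [9, 10], and our counters adapt this idea. Convex hulls of nearby values were used by Goldstein [11]. The negative results follow the pattern of Bakushinskii's argument [12], and Lemma 2 is the limit passage from [1].

## 2 Preliminary Properties

We write $B(x,r)$ for a closed ball and $\pi_X$ for the projection onto a closed convex set $X$. A *limit point* of a sequence of sets $\{X^k\}$ is a limit of points $y^s\in X^{k_s}$ with $k_s\to\infty$. The limit points form a closed set.

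A set-valued mapping on a closed set is a *K-mapping* if it is upper semicontinuous with nonempty convex compact values. Equivalently, it has nonempty convex values and a closed graph, and is bounded on bounded sets. A *submapping* of $G$ is a K-mapping $G'$ on $V$ with $G'(x)\subset G(x)$ for all $x$. The mapping $G$ is *pseudomonotone* on $D$ if, for $x,y\in D$, $g\in G(x)$ and $h\in G(y)$,

$$\langle g,y-x\rangle\ge0\ \Longrightarrow\ \langle h,y-x\rangle\ge0 .$$

Let $X$ be nonempty, closed and convex, and let $f:X\to\mathbb R$ be convex and lower semicontinuous. The *proximal point* of $f$ at $z$ is the minimizer $y$ of $f+0.5\|\cdot-z\|^2$ on $X$. It is characterized by

$$\langle y-z,v-y\rangle+f(v)-f(y)\ge0\quad\forall v\in X.\tag{4}$$

In particular, the inequality in (1) is equivalent to $x^*=\pi_D(x^*-g^*)$.

**Proposition 1** ([1, Proposition 2]) *Let $X$ and $f$ be as above, let $X$ be bounded, and let $H$ be a K-mapping on $X$. Then there are $x\in X$ and $g\in H(x)$ with $\langle g,v-x\rangle+f(v)-f(x)\ge0$ for all $v\in X$.*

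The next fact is a version of [1, Proposition 3].

**Proposition 2** *Let $X$ be convex and let $Q$ be a ball. Suppose that $\langle g,w-x\rangle\ge0$ for all $w\in X\cap\operatorname{int}Q$, and that $\langle g,u-x\rangle\le0$ for some $u\in X\cap\operatorname{int}Q$. Then $\langle g,w-x\rangle\ge0$ for all $w\in X$.*

*Proof* The affine function $\langle g,\cdot-x\rangle$ has a local minimum on $X$ at $u$, with value zero. By convexity, this minimum is global. □

## 3 Existence of Solutions

By a *problem* we mean a triple $(G,V,W)$ satisfying the following assumption.

**(H)** The sets $V$ and $W$ are closed and convex, $D=V\cap W\neq\varnothing$, and $G$ is a K-mapping on $V$.

Two further conditions will be used only where indicated.

**(R)** The mapping $G$ is pseudomonotone on $D$, or it has no submapping other than itself.

**(C)** There are $u\in D$ and $r>0$ such that $\langle g,x-u\rangle>0$ whenever $x\in D$, $\|x-u\|=r$ and $g\in G(x)$.

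Every single-valued K-mapping satisfies (R). Condition (C) is a coercivity condition on the limit problem alone.

Adapting [13], we call a closed ball $Q$ *confining* if $D\cap\operatorname{int}Q\ne\varnothing$ and, for all $x\in D\cap Q$ and $g\in G(x)$, there is $u\in D\cap\operatorname{int}Q$ with $\langle g,u-x\rangle\le0$. If $G$ is pseudomonotone on $D$, every ball with a solution in its interior is confining, since this solution can serve as $u$.

**Proposition 3** *Let* (H) *hold and let $G'$ be a submapping of $G$.*

(i) *Every confining ball meets $S(G',D)$.*

(ii) *If* (R) *holds, then $S(G',D)=S(G,D)$.*

*Proof* For (i), apply Proposition 1 to $G'$ on $D\cap Q$ with $f=0$, and then Proposition 2. In (ii), only the inclusion $S(G,D)\subset S(G',D)$ for pseudomonotone $G$ needs proof. By (i), every ball centered at a point of $S(G,D)$ meets $S(G',D)$, and the latter set is closed. □

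## 4 Penalty Method

The *data* are triples $T_k=(V_k,G_k,P_k)$, $k\ge1$. Here $V_k$ is a nonempty closed convex set, $G_k$ is a K-mapping on $V_k$, and

**(B1)** the function $P_k:V_k\to\mathbb R$ is convex, lower semicontinuous and non-negative, and $D_k=\{x\in V_k\mid P_k(x)=0\}$ is nonempty.

We call the data *admissible* for a problem if the following conditions hold. In them, $k_s\to\infty$ and $y^s\in V_{k_s}$ are arbitrary sequences with $y^s\to\bar y$.

**(A1)** We have $\bar y\in V$, and each point of $V$ is a limit of points $v^k\in V_k$.

**(A2)** Every sequence $g^s\in G_{k_s}(y^s)$ is bounded, and its limit points belong to $G(\bar y)$.

**(B2)** If $P_{k_s}(y^s)\to0$, then $\bar y\in W$.

**(B3)** Each point of $D$ is a limit of points $v^k\in D_k$.

These are the approximation assumptions of [1], stated along subsequences, as they are used there. They do not depend on finitely many initial triples. Also, the constant sequence $T_k,T_k,\dots$ is admissible for the problem $(G_k,V_k,D_k)$.

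In the rest of this section we assume (H), (3) and admissibility.

Condition (A2) does not determine $G$, since any larger mapping also satisfies it. Let $G_\infty$ be the mapping whose graph is the set of limit points of the graphs of the $G_k$, and put

$$\hat G(x)=\operatorname{conv}G_\infty(x),\qquad x\in V.\tag{5}$$

**Lemma 1** *The mapping $\hat G$ is a submapping of $G$, and the data are admissible for $(\hat G,V,W)$.*

*Proof* By (A1) and (A2), $\varnothing\ne G_\infty(x)\subset G(x)$ on $V$. Hence $\hat G(x)\subset G(x)$, and $\hat G$ is bounded on bounded sets. The graph of $G_\infty$ is closed, and by Carathéodory's theorem so is that of $\hat G$. Finally, (A2) holds for $\hat G$ by definition. □

Since $\hat G$ depends only on the data, it is the least K-mapping for which they are admissible.

**Lemma 2** *Let $Q$ be $\mathbb R^n$ or a ball with $D\cap\operatorname{int}Q\ne\varnothing$. Suppose that $k_s\to\infty$, $t_s\ge\tau_{k_s}$, $y^s\in V_{k_s}$, $y^s\to\bar y$, $q^s\to\bar q$, and*

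$$\langle q^s,v-y^s\rangle+t_s[P_{k_s}(v)-P_{k_s}(y^s)]+\varepsilon_{k_s}\ge0\quad\forall v\in V_{k_s}\cap Q.$$

*Then $\bar y\in D$ and $\langle\bar q,w-\bar y\rangle\ge0$ for all $w\in D\cap\operatorname{int}Q$.*

*Proof* For $w\in D\cap\operatorname{int}Q$, choose $v^k\in D_k$ with $v^k\to w$. For large $s$,

$$0\le t_sP_{k_s}(y^s)\le\langle q^s,v^{k_s}-y^s\rangle+\varepsilon_{k_s},$$

and the right-hand side tends to $\langle\bar q,w-\bar y\rangle$. This proves the inequality. It also gives $P_{k_s}(y^s)\to0$, so $\bar y\in D$ by (A1) and (B2). □

Denote by $\pi_k(z)$ the proximal point of $\tau_kP_k$ on $V_k$ at $z$.

**Lemma 3** *If $k_s\to\infty$ and $z^s\to z$, then $\pi_{k_s}(z^s)\to\pi_D(z)$.*

*Proof* Put $y^s=\pi_{k_s}(z^s)$ and take a convergent sequence $v^k\in D_k$. By (4), $\langle y^s-z^s,y^s-v^{k_s}\rangle\le0$, so $\{y^s\}$ is bounded. Lemma 2 with $q^s=y^s-z^s$ shows that each of its limit points equals $\pi_D(z)$. □

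We now relax problem (2). For integers $1\le m\le k$, put

$$G_{k,m}(x)=\operatorname{conv}\{h\in G_l(y)\mid m\le l\le k,\ y\in V_l,\ \|y-x\|\le2^{-m}\}.\tag{6}$$

A point $x\in V_k$ is *$(k,m)$-acceptable* if there are $\tau\ge\tau_k$, $g\in G_{k,m}(x)$ and $d\in B(\mathbf 0,\delta_k+2^{-m})$ such that

$$\langle g+d,v-x\rangle+\tau[P_k(v)-P_k(x)]+\varepsilon_k\ge0\quad\forall v\in V_k.\tag{7}$$

Every solution of (2) is $(k,m)$-acceptable for all $m\le k$.

**Method.** Enumerate the closed balls with rational centers and positive rational radii as $Q_1,Q_2,\dots$, and call them *cells*. Give cell $i$ a counter $m_i$, initially equal to $i$. At iteration $k=1,2,\dots$, perform the following steps.

1. Start with an empty list $X^k$.
2. For $i=1,\dots,k$: if $Q_i$ contains a $(k,m_i)$-acceptable point, add one such point to $X^k$ and increase $m_i$ by one. We then say that cell $i$ *succeeds*.
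3. If $X^k\ne\varnothing$, let $x^k$ be an element of $X^k$ of least norm.

Whenever cell $i$ is tested at iteration $k$, we have $i\le m_i\le k$. The method uses no information about the approximation errors.

**Lemma 4** *If $y^s$ is $(k_s,m(s))$-acceptable, $m(s)\to\infty$ and $y^s\to\bar y$, then $\bar y\in S(\hat G,D)$.*

*Proof* We have $k_s\to\infty$, so $\bar y\in V$. Let $g^s$ and $d^s$ be the vectors in (7); then $d^s\to\mathbf0$. By Carathéodory's theorem, $g^s$ is a convex combination of $n+1$ values of mappings $G_l$ with $l\ge m(s)$, taken at points within $2^{-m(s)}$ of $y^s$. By (A2), these values are bounded. Pass to a subsequence along which they and their weights converge. Then $g^s\to\bar g\in\hat G(\bar y)$, and Lemma 2 with $q^s=g^s+d^s$ completes the proof. □

**Lemma 5** *Let $x^*$ solve* GVI$(\hat G,D)$ *with $g^*\in\hat G(x^*)$, and put $z^*=x^*-g^*$. Fix $m\ge1$, $\eta\in(0,2^{-m-2}]$ and $z$ with $\|z-z^*\|<\eta$. Then, for all large $k$, the point $\pi_k(z)$ is $(k,m)$-acceptable and $\|\pi_k(z)-x^*\|<\eta$.*

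*Proof* Put $\theta=2^{-m}$ and write $g^*=\sum_{p=0}^n\alpha_pg_p$ as a convex combination of vectors $g_p\in G_\infty(x^*)$. For each $p$, choose $l_p\ge m$, $y_p\in V_{l_p}$ and $h_p\in G_{l_p}(y_p)$ with

$$\|y_p-x^*\|\le\theta/2,\qquad\|h_p-g_p\|\le\theta/2 .$$

Set $g=\sum_p\alpha_ph_p$.

Since $\pi_D(z^*)=x^*$ and $\pi_D$ is nonexpansive, Lemma 3 shows that $x=\pi_k(z)$ satisfies $\|x-x^*\|<\eta$ for large $k$. If also $k\ge\max_pl_p$, then $g\in G_{k,m}(x)$. The vector

$$d=x-z-g=(x-x^*)-(z-z^*)+(g^*-g)$$

has norm at most $\theta$. As $g+d=x-z$, inequality (4) gives (7) with $\tau=\tau_k$. □

We can now prove the main result.

**Theorem 1** *Suppose that* (H) *holds, the data are admissible, and the parameters satisfy* (3). *Then:*

(i) *the set of limit points of $\{X^k\}$ is $S(\hat G,D)$; it is contained in $S(G,D)$, and equals $S(G,D)$ under* (R);

(ii) *all limit points of $\{x^k\}$ solve* (1), *and $\{x^k\}$ has limit points if and only if $S(\hat G,D)\ne\varnothing$; under* (R), *this means that* (1) *is solvable;*

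(iii) *if a fixed ball contains, for each large $k$, a solution of* (2) *or of* GVI$(G_k,D_k)$, *then $x^k$ is defined for all large $k$ and $\{x^k\}$ is bounded; this is the case under* (C).

*Proof* (i) Each pair consisting of a cell $i$ and a counter value $m\ge i$ yields at most one listed point during the whole run. Hence, for every $M$, only finitely many points are listed with a counter value at most $M$. Along any sequence $y^s\in X^{k_s}$ with $k_s\to\infty$, the counter values therefore tend to infinity. By Lemma 4, all limit points belong to $S(\hat G,D)$.

Conversely, let $x^*\in S(\hat G,D)$ and $x^*\in\operatorname{int}Q_i$. Suppose that cell $i$ succeeds only finitely often. Then its counter is eventually equal to some $m$. Apply Lemma 5 with $z=z^*$ and with $\eta$ so small that $B(x^*,\eta)\subset Q_i$. It shows that the cell succeeds at every large $k$, a contradiction. Thus the compact set $Q_i$ contains a limit point of $\{X^k\}$. Since $Q_i$ can be arbitrarily small, $x^*$ is itself a limit point. The remaining claims follow from Lemma 1 and Proposition 3.

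(ii) By (i), the limit points of $\{x^k\}$ lie in $S(\hat G,D)$. If this set is nonempty, infinitely many lists meet a fixed ball, so $\{x^k\}$ has a bounded subsequence.

(iii) Let the given ball lie in $B(\mathbf0,R)$, and choose a cell $Q_i\supset B(\mathbf0,R+1)$. It suffices to show that this cell succeeds at every large $k$. This is immediate if $B(\mathbf0,R)$ contains a solution of (2).

Otherwise, let $x\in B(\mathbf0,R)$ solve GVI$(G_k,D_k)$ with $g\in G_k(x)$. Keep $k$ fixed, and let $y_\tau$ be the proximal point of $\tau P_k$ on $V_k$ at $x-g$. Lemma 3, applied to the constant data $T_k$, gives

$$y_\tau\to\pi_{D_k}(x-g)=x\quad\text{as }\tau\to\infty .$$

Choose $\tau\ge\tau_k$ with $\|y_\tau-x\|\le2^{-m_i}$. Then $y_\tau\in Q_i$ and $g\in G_{k,m_i}(y_\tau)$. By (4), the point $y_\tau$ satisfies (7) with $d=y_\tau-x$, so the cell succeeds.

Finally, let (C) hold. Put $Q=B(u,r)$ and take $u^k\in D_k$ with $u^k\to u$. For large $k$, Proposition 1 gives a solution $y^k$ of GVI$(G_k,D_k\cap Q)$, with a vector $g^k\in G_k(y^k)$. In particular, $\langle g^k,u^k-y^k\rangle\ge0$.

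Suppose that $\|y^k-u\|=r$ infinitely often. By (A1), (A2) and (B2), a subsequence yields $\bar y\in D$ and $\bar g\in G(\bar y)$ with $\|\bar y-u\|=r$ and $\langle\bar g,\bar y-u\rangle\le0$. This contradicts (C). Hence $y^k\in\operatorname{int}Q$ for large $k$, and $y^k$ solves GVI$(G_k,D_k)$ by Proposition 2. □

*Remark 1* By Lemma 4, every limit point of any sequence of solutions of (2), for any parameters satisfying (3), lies in $S(\hat G,D)$. It is therefore a limit point of $\{X^k\}$. In particular, the coercivity conditions of [1] imply the criterion in (ii).

*Remark 2* Theorem 2 of [1] does not require $G$ to be a K-mapping. For arbitrary $G$, omit the convex hulls in (5) and (6). The same proofs then show that the limit points of $\{X^k\}$ form the set $S(G_\infty,D)\subset S(G,D)$.

## 5 Optimality of the Method

In this section, a *method* is any deterministic rule that assigns a finite, possibly empty, list of points to each finite sequence $T_1,\dots,T_k$. No computability is required. We call a method

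- *sound* if, for every problem and all admissible data, all its limit points solve the problem;
- *reliable* if it is sound and has a limit point whenever the problem satisfies (C) and the data are admissible;
- *memoryless* if its $k$-th list depends only on $k$ and $T_k$.

Fix parameters satisfying (3) and a rule for making the choices in Section 4. By Theorem 1, both $\{X^k\}$ and $\{x^k\}$ are reliable methods. Selecting a solution of (2), whenever one exists, gives a sound memoryless method.

We call a problem *stable* if, for all admissible data, there is a ball that contains a solution of GVI$(G_k,D_k)$ for every large $k$.

**Theorem 2** *Let a problem satisfy* (H).

(i) *For all admissible data, the limit points of every sound method belong to $S(\hat G,D)$.*

(ii) *The following assertions are equivalent:*

 (a) *the problem is stable;*

 (b) *for all admissible data, $x^k$ is defined for large $k$ and $\{x^k\}$ is bounded;*

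 (c) *some reliable method has bounded output for all admissible data.*

(iii) *If the problem is not stable, then for every sound memoryless method there are admissible data on which it has no limit points.*

*Proof* Assertion (i) holds because the data are also admissible for $(\hat G,V,W)$. In (ii), Theorem 1 gives (a) ⇒ (b) ⇒ (c).

Suppose now that the problem is not stable. Passing to a subsequence, we obtain admissible data $\{T_m\}$ such that GVI$(G_m,D_m)$ has no solution in $B(\mathbf0,m)$. For any integers $m(k)\to\infty$, the data $\{T_{m(k)}\}$ are also admissible.

We first show that (c) fails. Choose $u^m\in D_m$ and put

$$\omega_m(x)=\min\{1,\max\{0,\|x\|-m\}\},$$

$$G'_m(x)=(1-\omega_m(x))G_m(x)+\omega_m(x)(x-u^m).$$

The problem $(G'_m,V_m,D_m)$ satisfies (H). It satisfies (C) with $u=u^m$ and $r=m+1+\|u^m\|$. It has no solution in $B(\mathbf0,m)$, since $G'_m=G_m$ there.

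Put $T'_m=(V_m,G'_m,P_m)$. Any finite sequence of triples followed by $T'_m,T'_m,\dots$ is admissible for this problem. On such data, a reliable method has a limit point outside $B(\mathbf0,m)$. It therefore lists a point of norm greater than $m$ after finitely many repetitions of $T'_m$.

Supply $T'_1$ until this happens, then $T'_2$ until it happens for $m=2$, and so on. The output is unbounded. The resulting data are admissible for the original problem, because $G'_m=G_m$ on $B(\mathbf0,m)$ and (A2) involves only convergent sequences. This proves (c) ⇒ (a).

For (iii), run a sound memoryless method on the constant data $T_m$. It has no limit point in the compact ball $B(\mathbf0,m)$. Hence there is $\kappa_m$ such that its list for the pair $(k,T_m)$ misses this ball whenever $k\ge\kappa_m$. Choose $m(k)\to\infty$ so slowly that $\kappa_{m(k)}\le k$ for large $k$. On the data $\{T_{m(k)}\}$, the $k$-th list misses $B(\mathbf0,m(k))$ for large $k$, so there are no limit points. □

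*Example* Let $V=W=V_k=\mathbb R$ and $P_k=0$. The problem with $G(x)=0$ is not stable, as the approximations $G_k(x)=(x-k)/k^2$ show. Nor is the problem with $G(x)=x^2$, in view of $G_k(x)=x^2+1/k$. For either problem, any scheme (2) with prescribed parameters fails on some admissible data, however its solutions are selected. In contrast, for all admissible data the limit points of $\{X^k\}$ form the sets $\mathbb R$ and $\{0\}$, respectively.

## 6 Solution of Auxiliary Problems

Step 2 of the method is a global search. We give two replacements for it. Both use only $\tau=\tau_k$, and both keep the counter rule. We assume (H), (3) and admissibility throughout. The boundedness assertion of Theorem 1 (iii) is not claimed for these versions.

The first version solves only convex problems. Fix a dense sequence $\{a_p\}$ in $\mathbb R^n$. At iteration $k$, for each $p\le k$, compute

$$y_{k,p}=\pi_{V_k}(a_p),\qquad x_{k,p}=\pi_k(a_p),$$

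and one arbitrary vector $h_{k,p}\in G_k(y_{k,p})$. Cell $i$ succeeds, and lists $x_{k,p}$, if for some $p\le k$ we have $x_{k,p}\in Q_i$ and

$$\operatorname{dist}\Big(x_{k,p}-a_p,\ \operatorname{conv}\{h_{l,q}\mid m_i\le l\le k,\ q\le l,\ \|y_{l,q}-x_{k,p}\|\le2^{-m_i}\}\Big)\le2^{-m_i}.\tag{8}$$

The distance to the empty set is $+\infty$. Each test (8) is a finite convex quadratic program.

**Proposition 4** *For this version, all limit points of $\{X^k\}$ solve* (1). *Under* (R), *they form the whole set $S(G,D)$.*

*Proof* By (4) and (8), the listed points are acceptable. The first paragraph of the proof of Theorem 1 therefore applies.

Define $G^\sharp$ as in (5), replacing the graph of $G_k$ by the finite set $\{(y_{k,p},h_{k,p})\mid p\le k\}$. Given $x\in V$, choose $v^k\in V_k$ and $p(k)\le k$ with $v^k\to x$ and $a_{p(k)}\to x$. Then

$$\|y_{k,p(k)}-v^k\|\le\|a_{p(k)}-v^k\|\to0,$$

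so $G^\sharp(x)\ne\varnothing$ by (A2). As in Lemma 1, $G^\sharp$ is a submapping of $G$.

Let $x^*\in S(G^\sharp,D)\cap\operatorname{int}Q_i$, and suppose that $m_i$ is eventually constant. Repeat the proof of Lemma 5 with sampled pairs, with $B(x^*,\eta)\subset Q_i$, and with $z=a_p$ within $\eta$ of $z^*$. It shows that $x_{k,p}\in Q_i$ and that (8) holds for all large $k$, a contradiction. As in Theorem 1, every point of $S(G^\sharp,D)$ is then a limit point. Under (R), this set equals $S(G,D)$ by Proposition 3. □

The second version uses the auxiliary problems of [1], restricted to compact sets, and stores only the counters. If $V_k\cap Q_i=\varnothing$, cell $i$ fails. Otherwise, take any solution $u^k$ of (2) with $V_k$ replaced by $V_k\cap Q_i$, together with its vector $g^k\in G_k(u^k)$. Such a solution exists by Proposition 1. Compute

$$y^k=\pi_k(u^k-g^k).$$

Cell $i$ succeeds, and lists $y^k$, if $\|y^k-u^k\|\le2^{-m_i}$.

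**Proposition 5** *For this version, all limit points of $\{X^k\}$ solve* (1), *and every confining cell contains a limit point. If $G$ is pseudomonotone on $D$, the limit points form the whole set $S(G,D)$.*

*Proof* By (4), a listed point $y^k$ is $(k,m_i)$-acceptable with $g=g^k$ and $d=y^k-u^k$. The first assertion follows as in Theorem 1.

Let $Q_i$ be confining. By (B3), $u^k$ is defined for large $k$. By compactness, (A1) and (A2), every subsequence has a further subsequence along which $u^k\to\bar u\in Q_i$ and $g^k\to\bar g\in G(\bar u)$. Lemma 2 gives $\bar u\in D$ and

$$\langle\bar g,w-\bar u\rangle\ge0\quad\forall w\in D\cap\operatorname{int}Q_i .$$

Since $Q_i$ is confining, Proposition 2 extends this inequality to all $w\in D$. Thus $\pi_D(\bar u-\bar g)=\bar u$, and Lemma 3 gives $y^k\to\bar u$ along the same subsequence.

It follows that $\|y^k-u^k\|\to0$ along the whole sequence. The counter $m_i$ cannot be eventually constant, so the cell succeeds infinitely often. The points it lists have a limit point in $Q_i$.

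If $G$ is pseudomonotone on $D$, every cell with a solution in its interior is confining. Taking arbitrarily small such cells proves the last assertion. □
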